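# Primal Averaging Accelerates Black-Box Optimizers, and the Optimal Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Generalized Primal Averaging (GPA) accelerates every base optimizer that has an AdaGrad-type regret bound. On smooth convex problems, in any norm, its last iterate converges at the rate $\mathcal O(L/T^{3/2}+\sigma/\sqrt T)$, where $L$ is the smoothness constant and $\sigma$ the noise level. The base optimizer need not be optimistic, and GPA need not know $L$, $\sigma$ or the norm. For constant interpolation parameters with averaging window $N$ and effective number of inner steps $H$, the worst-case long-run error is of exact order $1/(HN)+H/N^2$. Additional inner steps therefore help up to $H\approx\sqrt N$ and hurt beyond it, and Nesterov's coupled parameters guarantee no acceleration. Finally, the exponent $3/2$ is optimal. No deterministic wrapper that works in the span of the base optimizer's iterates, without knowing its norm, improves on GPA by more than a factor of order $\log^2T$.

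## 1 Introduction

Language models are increasingly trained by placing an averaging scheme around an existing optimizer. Examples include single-worker DiLoCo (Douillard et al., 2023; Kallusky et al., 2025) and Schedule-Free learning (Defazio et al., 2024). Defazio et al. (2025) unified these ideas in Generalized Primal Averaging (GPA), which decouples the two interpolation constants of Nesterov's method. None of these wrappers looks inside its base optimizer, yet they often outperform it.

Two findings of Defazio et al. (2025) are especially puzzling. Decoupling matters, since the coupled Nesterov method performs worse. Also, performance first improves and then degrades as the effective number of inner steps grows. Their theory shows that GPA retains the $\mathcal O(1/\sqrt T)$ rate of a base optimizer with low regret. The bound contains negative Bregman divergences that suggest a speedup, but it does not establish one.

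This paper determines how much speedup a wrapper can guarantee when a regret bound is all it knows about its base optimizer. The contributions are as follows:

- **Averaging alone accelerates.** GPA improves the smooth convergence rate from $1/T$ to $1/T^{3/2}$ for every base optimizer with an adaptive regret bound (Theorem 1).
- **Decoupling is necessary.** We give matching upper and lower bounds in terms of both interpolation constants (Theorem 2). Nesterov's coupling, plain primal averaging and moving averages of the weights all remain at $1/T$.
- **Preconditioned optimizers are accelerated too.** Regret bounds of diagonal AdaGrad or Shampoo type yield the rate $\tilde{\mathcal O}(T^{-4/3})$, with smoothness measured in the best preconditioner (Theorem 3).
- **GPA is essentially optimal.** Every deterministic wrapper has worst-case error $\Omega(T^{-3/2}/\log^2T)$, even with unlimited memory, adaptive coefficients and unlimited gradient evaluations (Theorem 4).

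## 2 Background

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and write $B_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Assumption 1.** $F$ is convex and differentiable, with minimizer $x_*$ and minimum $F_*$, and $B_F(a,b)\le\frac L2\|a-b\|^2$ for all $a,b$. A query at $y_t$ returns $g_t=\nabla F(y_t)+\xi_t$. Conditionally on the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|_*^2\le\sigma^2$.

We use the standard consequence (Nesterov, 2018, Theorem 2.1.5)
$$B_F(a,b)\ge\tfrac1{2L}\|\nabla F(a)-\nabla F(b)\|_*^2.\tag{1}$$

### 2.1 Base Optimizers and Regret

A *base optimizer* is a deterministic algorithm that, in round $t$, outputs $z_t$ and then receives a loss vector $\ell_t$. Let $S_t=\sum_{s\le t}\ell_s$ and $V_t=\sum_{s\le t}\|\ell_s\|_*^2$.

**Assumption 2.** We have $\|x_*\|\le D$, and there is $C\ge1$ such that, for every loss sequence and every $t$,
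$$\sum_{s\le t}\langle\ell_s,z_s-u\rangle\le CD\sqrt{V_t}\qquad\text{whenever }\|u\|\le2D.\tag{2}$$

In an inner-product norm, AdaGrad-Norm projected onto a ball of diameter $4D$ has regret at most $4\sqrt2D\sqrt{V_t}$ (Orabona, 2019), so it satisfies (2) with $C=6$. Scale-free follow-the-regularized-leader gives such bounds in other norms (Orabona and Pál, 2018).

### 2.2 Accelerated Conversions and their Requirements

Online-to-batch conversions turn regret into convergence (Cesa-Bianchi et al., 2004). For smooth functions and exact gradients, the known averaging schemes turn (2) into the rate $\tilde{\mathcal O}(1/T)$. All faster conversions that we know of require something more.

| Conversion | Requirement beyond (2) | Rate for $\sigma=0$ |
|---|---|---|
| Uniform or primal averaging (Levy et al., 2018; Cutkosky, 2019) | None | $\tilde{\mathcal O}(T^{-1})$ |
| Primal averaging with hints (Cutkosky, 2019) | An optimistic regret bound | $\mathcal O(T^{-3/2})$ |
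| Wang and Abernethy (2018); Kavis et al. (2019); Joulani et al. (2020); Yan et al. (2025) | An optimistic or look-ahead learner with a negative stability term | $\mathcal O(T^{-2})$ |
| Linear coupling (Cutkosky, 2019) | A separate gradient step in a known Hilbert norm | $\tilde{\mathcal O}(T^{-2})$ |
| **GPA (Theorem 1)** | None | $\mathcal O(T^{-3/2})$ |
| **Every wrapper (Theorem 4)** | None | $\tilde\Omega(T^{-3/2})$ |

The closest result is Cutkosky's linear coupling. It accepts any adaptive learner, but its acceleration comes from a second optimizer that must be given the geometry of the problem. GPA leaves the geometry to the base optimizer.

The accelerated guarantees for Schedule-Free methods also use optimistic learners, and require the query point to stay very close to the average (Defazio et al., 2024; Pethick et al., 2026). Pethick et al. point out that GPA is run in the opposite regime. Our results concern that regime.

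## 3 GPA as an Average of its Query Points

Choose weights $w_t>0$, and set $W_t=\sum_{s\le t}w_s$ and $\alpha_t=w_t/W_t$. Given $\beta_t\in[\alpha_t,1]$, GPA performs
$$y_t=(1-\beta_t)x_{t-1}+\beta_tz_t,\qquad\ell_t=w_tg_t,\qquad x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t.\tag{3}$$
Since $\alpha_1=\beta_1=1$, we have $x_1=y_1=z_1$.

**Constant parameters.** The constants $\mu_x\in(0,1)$ and $\mu_y\in[0,1]$ of Defazio et al. (2025) correspond to $W_t=\mu_x^{1-t}$ and, for $t\ge2$, to $\alpha_t=\alpha:=1-\mu_x$ and $\beta_t=\beta:=1-\mu_x\mu_y$. Define the *averaging window* and the *effective number of inner steps* by
$$N=\frac1{1-\mu_x},\qquad H=\frac{1-\mu_x\mu_y}{1-\mu_x}\in[1,N].$$
Their rule for imitating DiLoCo with $H_0$ inner steps is $\mu_x=\mu_y^{1/H_0}$, which gives $\mu_y(H_0+1)\le H\le H_0+1$.

**Weighted gradients.** As is usual in accelerated conversions, the base optimizer in (3) receives $w_tg_t$. The original presentation of GPA passes $g_t$. For AdaGrad-Norm, exponential weights amount, apart from the first step, to discounting the sum of squared gradients by $\mu_x^2$, as in RMSProp.

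**Degenerate cases.**

- $\mu_y=1$ is plain primal averaging, and has $H=1$.
- $\mu_y=\mu_x$ is Nesterov's method in the form of Lan (2012), and has $H<2$.
- $\mu_y=0$ is a moving average of the weights, and has $H=N$.

Let $H_t=\beta_t/\alpha_t$. Eliminating $z_t$ from (3) gives $x_t=(1-1/H_t)x_{t-1}+y_t/H_t$, so
$$x_t=\sum_{s\le t}\pi_{t,s}y_s,\qquad\pi_{t,s}=\frac1{H_s}\prod_{r=s+1}^t\Big(1-\frac1{H_r}\Big),\qquad\sum_{s\le t}\pi_{t,s}=1.$$
Morwani et al. (2025) and Song et al. (2025) observed this representation for Schedule-Free. It leads to a conversion inequality whose extra term compares each gradient with roughly $H_t$ earlier ones.

**Lemma 1.** *Let $m_t=\sum_{s\le t}\pi_{t,s}\nabla F(y_s)$ and $m_0=0$. Under Assumption 1, for arbitrary $z_1,\dots,z_T$,*
$$W_T(F(x_T)-F_*)+\frac1{2L}\sum_{t\le T}\frac{w_t}{\beta_t}\big\|\nabla F(y_t)-(1-\beta_t)m_{t-1}\big\|_*^2\le\sum_{t\le T}w_t\langle\nabla F(y_t),z_t-x_*\rangle.$$

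### 3.1 Interpreting the Speedup

Here is the idea for exact gradients, $w_t=t$ and $H_t\approx H$. All proofs are in Appendix B.

By Lemma 1, the regret against $x_*$ is nonnegative. Since (2) holds on a whole ball around $x_*$, it forces $\|S_t\|_*\le C\sqrt{V_t}$, so the losses must largely cancel. Regret is used to control a sum of vectors in the same way in approachability (Abernethy et al., 2011) and in online-to-non-convex conversion (Cutkosky et al., 2023).

A moving average of the losses over $H$ steps then accounts for only an $\mathcal O(C^2T/H^2)$ fraction of $V_T$. Once $H$ is a large multiple of $C\sqrt T$, most of $V_T$ lies in the deviations from this average. This is an interpolation argument of Landau–Kolmogorov type. Lemma 1 subtracts exactly these deviations, so for an absolute constant $c>0$,
$$W_T(F(x_T)-F_*)\le CD\sqrt{V_T}-\frac{cV_T}{LH}\lesssim C^2LD^2H.$$

## 4 Convergence Theory

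### 4.1 Acceleration of Arbitrary Base Optimizers

**Theorem 1.** *Under Assumptions 1 and 2, run GPA with $w_t=t$ and $\beta_t=\min\{1,16C/\sqrt{t+1}\}$. Then for every $T$,*
$$\mathbb E[F(x_T)-F_*]\le\frac{128\,C^3LD^2}{T^{3/2}}+\frac{17\,CD\sigma}{\sqrt T}.$$

For constant parameters, we collect the noise and start-up terms in
$$\varepsilon_T=\frac{CD\sigma}{\sqrt N}+e^{-T/(2N)}\big(C^2LD^2+CD\sigma\big).$$

**Theorem 2.** *Run GPA with constant parameters.*

*(a) Under Assumptions 1 and 2, if $N\ge256C^2$, then*
$$\mathbb E[F(x_T)-F_*]\lesssim C^2LD^2\Big(\frac{C^2}{HN}+\frac H{N^2}\Big)+\varepsilon_T.$$

*(b) For every $(\mu_x,\mu_y)$ there are a quadratic on Euclidean $\mathbb R^3$ and a base optimizer, satisfying both assumptions with $\sigma=0$ and $C=23$, such that for all $T$,*
$$F(x_T)-F_*\ge\frac{LD^2}4\Big(\frac1{HN}+\frac H{N^2}\Big).$$

**Corollary 1.** *If $N=T/(3\ln T)\ge256C^2$ and $H=C\sqrt N$, the expected error is*
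$$\mathcal O\Big(C^3LD^2(\ln T/T)^{3/2}+CD\sigma\sqrt{\ln T/T}\Big).$$
*In each of the three degenerate cases, the worst-case error with $\sigma=0$ and $C=23$ is at least $LD^2/(32T)$, however $\mu_x$ is tuned.*

**Remarks on Theorems 1 and 2:**

- The schedule in Theorem 1 uses only an upper bound on $C$. It does not depend on $T$, $L$, $\sigma$ or the norm.
- The error in Theorem 2 is U-shaped in $H$. This agrees qualitatively with the experiments of Defazio et al. (2025), as does the failure of the coupled method.
- With $n$ samples in total and the Euclidean norm, the noise term dominates after order $n^{1/3}$ mini-batch steps. A $1/T$ rate requires order $n^{1/2}$ steps.
- The lower bounds are worst cases over base optimizers. For gradient descent itself, Nesterov's method attains $1/T^2$.

### 4.2 Preconditioned Base Optimizers

Let the parameters be block-diagonal matrices with a fixed block structure, and put $\mathcal R_t(\ell)=\operatorname{tr}\big[(\sum_{s\le t}\ell_s\ell_s^\top)^{1/2}\big]$. This quantity governs the regret of diagonal AdaGrad, for $1\times1$ blocks (Duchi et al., 2011), and of one-sided Shampoo (Xie et al., 2025).

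**Theorem 3.** *Suppose that $\|x_*\|_{\rm op}\le D$. Suppose also that, for all loss sequences and all $t$, the regret against every $u$ with $\|u\|_{\rm op}\le2D$ is at most $CD\,\mathcal R_t(\ell)$. Let Assumption 1 hold in the norm $\|x\|^2=\operatorname{tr}(x^\top Qx)$, where $Q\succ0$ is block-diagonal, conforms to the blocks of $x$, and has trace one. If $H\ge(32CN)^{2/3}$, then GPA with constant parameters satisfies*
$$\mathbb E[F(x_T)-F_*]\lesssim C^2LD^2\frac H{N^2}+\varepsilon_T.$$

For large $T$, taking $N=T/(3\ln T)$ and the smallest admissible $H$ gives a smooth term of order $(\ln T/T)^{4/3}$. Neither GPA nor the base optimizer needs to know $Q$.

### 4.3 A Lower Bound for All Wrappers

A *wrapper* is any deterministic procedure that interacts with one instance of a base optimizer as follows. In round $t$ it receives $z_t$ and evaluates $F$ and $\nabla F$ at finitely many points of $\operatorname{span}\{z_1,\dots,z_t\}$. It then returns a loss $\ell_t$ in the span of all gradients seen so far. After $T$ rounds it outputs a point $\hat x\in\operatorname{span}\{z_1,\dots,z_T\}$. It knows $T$, $L$, $D$ and $C$, but is not told the norm.

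This class contains GPA and Schedule-Free with arbitrary weights and schedules. It contains Lookahead and single-worker DiLoCo without weight decay, where $z_t$ accumulates the inner updates. It also permits any number of momentum buffers, line searches and extrapolated gradients.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For every $T\ge2$ and every wrapper on $\mathbb R^T$, there are an inner-product norm, a convex quadratic and a base optimizer, satisfying Assumptions 1 and 2 with $\sigma=0$ and $C=C_0$, such that*
$$F(\hat x)-F_*\gtrsim\frac{LD^2}{T^{3/2}\ln^2T}.$$

If the wrapper's coefficients are preset, a linear change of variables makes this norm the standard Euclidean one.

The proof starts from the classical chain quadratic (Nesterov, 2018), and the base optimizer reveals its coordinates slowly. Such delay would normally cause large regret. We choose the norm so that the delay produces oscillating losses, which increase $V_t$ but nearly cancel in $S_t$.

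## 5 Conclusion

An adaptive regret bound suffices for acceleration, and the best exponent that a wrapper can guarantee from it is $3/2$. GPA attains this exponent with one averaged copy of the weights, and does so only when its constants are decoupled.

The analysis is limited to convex objectives and to base optimizers with regret guarantees, which AdamW lacks in general. It remains open to remove the logarithms from Theorem 4, to extend it to randomized wrappers, and to decide whether the exponent $4/3$ of Theorem 3 is sharp.

## Appendix A: LLM Usage

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## Appendix B: Proofs

### B.1 The Conversion Inequality

**Proof of Lemma 1.** Let $\Phi_t=\sum_{s\le t}\pi_{t,s}(F(y_s)-F_*)$, with $\Phi_0=W_0=0$. By (3),
$$\beta_t(z_t-x_*)=\beta_t(y_t-x_*)+(1-\beta_t)\sum_{s<t}\pi_{t-1,s}(y_t-y_s).$$
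The coefficients on the right are nonnegative and sum to one. Pair both sides with $\nabla F(y_t)$, and use $\langle\nabla F(y_t),y_t-v\rangle=F(y_t)-F(v)+B_F(v,y_t)$. By (1), Jensen's inequality and $\nabla F(x_*)=0$,
$$\beta_t\langle\nabla F(y_t),z_t-x_*\rangle\ge F(y_t)-F_*-(1-\beta_t)\Phi_{t-1}+\tfrac1{2L}\|\nabla F(y_t)-(1-\beta_t)m_{t-1}\|_*^2.$$
Since $w_t/\beta_t=W_t/H_t$ and $\Phi_t-\Phi_{t-1}=(F(y_t)-F_*-\Phi_{t-1})/H_t$, we have
$$\frac{w_t}{\beta_t}\big[F(y_t)-F_*-(1-\beta_t)\Phi_{t-1}\big]=W_t\Phi_t-W_{t-1}\Phi_{t-1}.\tag{4}$$
Multiply the inequality by $w_t/\beta_t$, sum over $t$, and use $F(x_T)-F_*\le\Phi_T$. ∎

Write $\ell=a+e$, where $a_t=w_t\nabla F(y_t)$ and $e_t=w_t\xi_t$. For a random sequence $v$, define
$$|v|_t=\Big(\sum_{s\le t}\mathbb E\|v_s\|_*^2\Big)^{1/2},\qquad(\mathcal Av)_t=w_t(1-\beta_t)\sum_{s<t}\pi_{t-1,s}\frac{v_s}{w_s}.$$
Set $\Sigma_t=\sigma(\sum_{s\le t}w_s^2)^{1/2}$ and $U_t=CD(|\ell|_t+\Sigma_t)$. The sequence $U_t$ is nondecreasing.

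**Lemma 2.** *Under Assumptions 1 and 2, $U_t$ is finite and*

*(a) $W_t\,\mathbb E[F(x_t)-F_*]\le U_t$;*

*(b) $\sum_{s\le t}\mathbb E\|a_s-(\mathcal Aa)_s\|_*^2/(w_s\beta_s)\le2LU_t$;*

*(c) $(\mathbb E\|S_t\|_*^2)^{1/2}\le U_t/D$.*

*Proof.* The point $z_t$ is chosen before $\ell_t$, and (2) holds for all losses. Taking $u=x_*$ and sending $\ell_t$ to infinity in an arbitrary direction shows that $\|z_t-x_*\|\le CD$. Hence $U_t$ is finite, and the martingale $Z_t=\sum_{s\le t}\langle e_s,z_s-x_*\rangle$ satisfies $\mathbb EZ_t^2\le C^2D^2\Sigma_t^2$.

Maximize the left side of (2) over $\|u-x_*\|\le D$, and apply Lemma 1:
$$W_t(F(x_t)-F_*)+\frac1{2L}\sum_{s\le t}\frac{\|a_s-(\mathcal Aa)_s\|_*^2}{w_s\beta_s}+D\|S_t\|_*\le CD\sqrt{V_t}-Z_t.\tag{5}$$
Each term on the left is nonnegative, and the right side has root mean square at most $U_t$. ∎

### B.2 Proof of Theorem 1

Here $\alpha_t=2/(t+1)\le\beta_t$ and $H_t=(t+1)\beta_t/2$. Write $(\mathcal Av)_t=\sum_{s<t}\kappa_{t,s}v_s$. Since $\beta_{s+1}\le\beta_s\le1$, we have $H_{s+1}-1\le s\beta_s/2=sH_s/(s+1)$. Therefore, for $s\le t-2$,
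$$\kappa_{t,s}=\frac{(s+1)(H_{s+1}-1)}{sH_s}\,\kappa_{t,s+1}\le\kappa_{t,s+1}.$$
If $\beta_t=1$, all these coefficients vanish. Otherwise, $1-\beta_t\le(t-1)/(t+1)$ gives
$$\kappa_{t,t-1}=\frac{2(1-\beta_t)}{(t-1)\beta_{t-1}}\le\frac2{(t+1)\beta_t}=\frac1{8C\sqrt{t+1}}.$$
Summation by parts expresses $(\mathcal A\ell)_t$ as a combination of $S_1,\dots,S_{t-1}$ with total absolute weight at most $2\kappa_{t,t-1}$. By Lemma 2(c),
$$|\mathcal A\ell|_t\le\frac1{4CD}\Big(\sum_{s<t}U_s^2/s\Big)^{1/2}.$$

Now decompose $\ell=(a-\mathcal Aa)+(e-\mathcal Ae)+\mathcal A\ell$. Lemma 2(b) and $w_s\beta_s\le16C\sqrt t$ give $|a-\mathcal Aa|_t^2\le32CL\sqrt t\,U_t$. The definition of $\mathcal A$ gives $|e-\mathcal Ae|_t\le2\Sigma_t$. Thus
$$U_t\le\big(32C^3LD^2\sqrt t\,U_t\big)^{1/2}+3CD\Sigma_t+\tfrac14\Big(\sum_{s<t}U_s^2/s\Big)^{1/2}.$$
Using $\sqrt{XU}\le(X+U)/2$, we obtain
$$U_t\le b_t+\tfrac12\Big(\sum_{s<t}U_s^2/s\Big)^{1/2},\qquad b_t=32C^3LD^2\sqrt t+6CD\Sigma_t.$$
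Since $b_s^2/s$ is nondecreasing, induction gives $U_t\le2b_t$. The theorem follows from Lemma 2(a), $W_T\ge T^2/2$ and $\Sigma_T/W_T\le\sigma\sqrt{2/T}$. ∎

### B.3 Upper Bounds for Constant Parameters

For $\theta\in[0,1]$, define the moving average $\mathcal M_\theta$ by $(\mathcal M_\theta v)_1=0$ and $(\mathcal M_\theta v)_{t+1}=(1-\theta)(\mathcal M_\theta v)_t+\theta v_t$. Its kernel has $\ell_1$ norm at most one, so $|\mathcal M_\theta v|_t\le|v|_t$.

If $\mathsf d$ denotes the one-step delay, then $\mathcal M_\theta=\theta\mathsf d/(1-(1-\theta)\mathsf d)$ as a formal power series. For $\rho\ge1$, and with $S^v$ the sequence of partial sums of $v$, this gives
$$I-\mathcal M_{\theta/\rho}=\big(I+(\rho-1)\mathcal M_{\theta/\rho}\big)(I-\mathcal M_\theta),\qquad\mathcal M_\theta v=\theta\,\mathsf d\,(I-\mathcal M_\theta)S^v.\tag{6}$$

From now on let $\theta=\mu_y/H$, and let $v'$ be the sequence $v$ with its first term multiplied by $\beta$. We have $(\mathcal Aa)_{t+1}=\alpha\mu_yW_tm_t$. The computation in (4) also gives $W_tm_t-W_{t-1}m_{t-1}=(a_t-(\mathcal Aa)_t)/\beta_t$. Together these show that $\mathcal Aa=\mathcal M_\theta a'$. Hence Lemma 2(b) implies
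$$|(I-\mathcal M_\theta)a'|_t\le\sqrt{2LU_t}\big(\beta+\sqrt{\alpha\beta W_t}\big),\qquad|\ell-\ell'|_t\le\sqrt{2LU_t}+\Sigma_t.\tag{7}$$
The partial sums of $\ell'$ are $S_s'=S_s-(1-\beta)S_1$. We also have $\Sigma_t\le\sigma(1+W_t/\sqrt N)$.

**Proof of Theorem 2(a).** Let $\rho=\max\{1,16C\theta\sqrt N\}$ and $\vartheta=\theta/\rho\le1/(16C\sqrt N)$. Since $\theta\beta\le1/N$ and $N\ge256C^2$, we have $\rho\beta\le1$. Decompose
$$\ell=(\ell-\ell')+(I-\mathcal M_\vartheta)a'+(I-\mathcal M_\vartheta)e'+\mathcal M_\vartheta\ell'.$$
By (6), (7) and Lemma 2(c),
$$|\ell|_t\le\sqrt{2LU_t}\big(2+\rho\sqrt{\alpha\beta W_t}\big)+3\Sigma_t+\frac{4\vartheta}D\Big(\sum_{s<t}U_s^2\Big)^{1/2}.$$
Absorbing $\sqrt{U_t}$ as in B.2 gives $U_t\le b_t+\frac1{2\sqrt N}(\sum_{s<t}U_s^2)^{1/2}$, where
$$b_t=\Big(4C^2LD^2\rho^2\alpha\beta+\frac{8CD\sigma}{\sqrt N}\Big)W_t+\big(16C^2LD^2+8CD\sigma\big)\sqrt{W_t}.\tag{8}$$
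Since $b_s\le\mu_x^{(t-s)/2}b_t$, we have $\sum_{s<t}b_s^2\le Nb_t^2$, and induction gives $U_t\le2b_t$. Now apply Lemma 2(a), together with
$$\rho^2\alpha\beta\le\max\Big\{\frac H{N^2},\frac{256C^2}{HN}\Big\},\qquad W_T^{-1/2}\lesssim e^{-T/(2N)}.\qquad∎$$

**Proof of Theorem 3.** The quantity $\mathcal R_t(v)$ is the nuclear norm of the matrix $[v_1\cdots v_t]$. It therefore obeys the triangle inequality and is nondecreasing in $t$. Because $\operatorname{tr}Q=1$, Cauchy–Schwarz gives $\mathcal R_t(v)^2\le\sum_{s\le t}\|v_s\|_*^2$.

Redefine $U_t=CD(\mathbb E\mathcal R_t(\ell)+\Sigma_t)$. The proof of Lemma 2 still gives $\|z_t-x_*\|\le CD$. It gives (5) with $\|S_t\|_{\rm nuc}$ and $\mathcal R_t(\ell)$ in place of $\|S_t\|_*$ and $\sqrt{V_t}$. Thus parts (a) and (b) remain valid, as does (7), and $\mathbb E\|S_t\|_{\rm nuc}\le U_t/D$.

With $\mathcal M=\mathcal M_\theta$, decompose
$$\ell=(\ell-\ell')+(I+\mathcal M)(I-\mathcal M)a'+(I-\mathcal M^2)e'+\mathcal M^2\ell'.$$
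Bound the first three terms using $\mathbb E\mathcal R_t(v)\le|v|_t$.

By (6), the last term is the convolution of $S'$ with the kernel $k$ of $\theta\mathsf d(I-\mathcal M)\mathcal M$. The kernel of $\mathcal M$ has $\ell_2$ norm at most $\sqrt\theta$, so $\|k\|_2\le2\theta^{3/2}$. For fixed $s$, the sequence $(k_{r-s}S_s')_r$ has $\mathcal R_t$ at most $\|k\|_2\|S_s'\|_{\rm nuc}$. Consequently,
$$\mathbb E\mathcal R_t(\ell)\le\sqrt{2LU_t}\big(3+2\sqrt{\alpha\beta W_t}\big)+3\Sigma_t+\frac{4\theta^{3/2}}D\sum_{s<t}U_s.$$
Since $\theta^{3/2}\le1/(32CN)$, this gives $U_t\le8b_t+\frac1{4N}\sum_{s<t}U_s$, where $b_t$ is (8) with $\rho=1$. As $\sum_{s<t}b_s\le2Nb_t$, induction gives $U_t\le16b_t$. Lemma 2(a) completes the proof. ∎

### B.4 Lower Bounds for Constant Parameters

It suffices to verify the regret bound along one trajectory.

**Lemma 3.** *In an inner-product norm, let a finite or infinite sequence $(z_t,\ell_t)$ satisfy $\|z_t\|\le c_1D$, and satisfy (2) with constant $c_2$, for every $t$. Then some base optimizer reproduces this sequence and satisfies (2) on all loss sequences with $C=c_1+c_2+8$.*

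*Proof.* Follow the sequence until a received loss differs from it or the sequence ends. Then start projected AdaGrad-Norm. The rounds that follow the sequence contribute regret at most $c_2D\sqrt{V_t}$. The first differing round contributes at most $(c_1+2)D\sqrt{V_t}$, and the remaining rounds at most $6D\sqrt{V_t}$. ∎

**Proof of Theorem 2(b).** By scaling, take $L=D=1$. Set
$$\lambda=\frac1{HN}+\frac{H-1}{N^2},\qquad\text{so that}\qquad\max\Big\{\frac1{HN},\frac H{N^2}\Big\}\le\lambda\le\frac1N.$$
On $\mathbb R\times\mathbb C$, let $F(p,v)=\frac\lambda2(p-1)^2+\frac12|v|^2$. The base optimizer keeps $p=0$, so $F(x_T)-F_*\ge\lambda/2$, as required.

It remains to choose the complex coordinate so that the regret is small. Let $|\zeta|=1$, $|\zeta-1|^2=1/N$ and $X=\sqrt{\lambda/H}$. Play $z_1=X$, and $z_t=X\zeta^{t-2}(1+N(\zeta-1))$ for $t\ge2$. Then
$$x_t=X\zeta^{t-1},\qquad y_t=X\zeta^{t-2}\big(1+H(\zeta-1)\big)\quad(t\ge2).$$
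Using $\operatorname{Re}(\zeta-1)=-1/(2N)$, we find for $t\ge2$ that
$$|y_t|=\lambda\sqrt N,\qquad|z_t|^2=NX^2\le1,\qquad\langle y_t,z_t\rangle\le2HX^2=2\lambda.$$
The bounds $|z_t|\le1$ and $\langle y_t,z_t\rangle\le2\lambda$ also hold for $t=1$.

The losses are $\ell_t=w_t(-\lambda,y_t)$. Since $W_s^2-W_{s-1}^2\le2Nw_s^2$ for $s\ge2$, we have $V_t\ge X^2+\lambda^2W_t^2/2$.

Every sum of consecutive powers of $\zeta$ has modulus at most $2\sqrt N$, and $w_s$ increases for $s\ge2$. Summation by parts gives $|\sum_{s=2}^tw_sy_s|\le2\lambda W_t$, so $\|S_t\|\le3\lambda W_t+X$. The regret against the ball of radius $2$ is therefore at most
$$2\lambda W_t+2\|S_t\|\le8\lambda W_t+2X\le14\sqrt{V_t}.$$
Lemma 3 gives $C=23$. ∎

**Proof of Corollary 1.** The first claim follows by substitution in Theorem 2(a). In the degenerate cases $H\le2$ or $H=N$, so Theorem 2(b) gives error at least $LD^2/(8N)$. This suffices if $N\le4T$.

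If $N>4T$, use projected AdaGrad-Norm started at zero, with $F(x)=\frac L2\|x-x_*\|^2$ and $\|x_*\|=D$. Then $\|x_T\|\le2DT/N\le D/2$, so the error is at least $LD^2/8$. ∎

### B.5 Proof of Theorem 4

Write $\|v\|_K=\sqrt{v^\top Kv}$ for $K\succeq0$. The first lemma finds directions in which a sequence is large while its partial sums are small.

**Lemma 4.** *Let $v_1,\dots,v_n\in\mathbb R^q$ have partial sums $s_t$, and let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\sum_tv_tv_t^\top$. There is $0\preceq P\preceq I$ with*
$$\sum_t\|v_t\|_P^2\ge\max_t\|s_t\|_P^2+\frac34\sum_{i>2\sqrt n}\lambda_i.$$

*Proof.* By the minimax theorem, it suffices to fix a probability vector $\nu$ and find $P$ with the maximum replaced by $\sum_t\nu_t\|s_t\|_P^2$.

Give time $t$ the mass $\nu_t+1/n$. Call $t$ a checkpoint if the cumulative mass reaches or crosses a new positive multiple of $1/\sqrt n$ at $t$. There are at most $2\sqrt n$ checkpoints. Each maximal run $J$ of other times has $\nu(J)+|J|/n\le1/\sqrt n$, and hence $\nu(J)|J|\le1/4$.

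Let $P$ be the projection onto the orthogonal complement of the partial sums at checkpoints. For $t\in J$, Cauchy–Schwarz gives $\|s_t\|_P^2\le|J|\sum_{r\in J}\|v_r\|_P^2$. Thus $\sum_t\nu_t\|s_t\|_P^2\le\frac14\sum_t\|v_t\|_P^2$. Finally, $P$ has corank at most $2\sqrt n$, so $\sum_t\|v_t\|_P^2\ge\sum_{i>2\sqrt n}\lambda_i$. ∎

**The function and the initial norm.** Let $\Lambda=1+\ln T$, and let $M$ be the least power of two with $M\ge82\Lambda^2T$. The construction below divides the coordinates $1,\dots,T$ into consecutive *groups*. The *rank* $k_j$ of coordinate $j$ is its index within its group, and its *position* is $p_j=k_1+\dots+k_j$. We will check that $p_T\le M$.

Put $r_j=1+k_j/\Lambda$. For $v\in\mathbb R^T$, define
$$(Gv)_1=v_1,\qquad(Gv)_{j+1}=\frac{v_{j+1}-v_j}{\sqrt{r_j}},\qquad f(v)=\tfrac12\|G(v-\mathbf 1)\|_2^2.$$
For a dyadic interval $J\subseteq\{1,\dots,M\}$, let $\mathbf 1_J\in\mathbb R^T$ indicate the coordinates whose positions lie in $J$. Define
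$$K_0=I+\sum_J(M|J|)^{-1/4}\,\mathbf 1_J\mathbf 1_J^\top.$$

**Lemma 5.** *(i) If $v$ is supported on one group, then $\|v\|_{K_0}\lesssim\|v\|_2$. (ii) If $\Pi$ sets all coordinates beyond some index to zero, then $\|\Pi v\|_{K_0}\lesssim\|v\|_{K_0}$ for all $v$. (iii) $\|GK_0G^\top\|_{\rm op}\lesssim1$.*

*Proof.* Below, $l$ and $l'$ range over the powers of two up to $M$.

(i) If an interval of length $l$ contains $q$ positions of one group, then $l\ge1+2+\dots+q$, so $q\le\sqrt{2l}$. By Cauchy–Schwarz, the intervals of length $l$ contribute at most $\sqrt2(l/M)^{1/4}\|v\|_2^2$. These bounds form a geometric series.

(ii) Suppose that $\Pi$ keeps the positions in $\{1,\dots,p\}$. The binary expansion of $p$ splits this set into dyadic intervals $J_{l'}$ of distinct lengths $l'$. The pairing $\langle\Pi v,\mathbf 1_J\rangle$ equals $0$ or $\langle v,\mathbf 1_J\rangle$, except for at most one $J$ of each length $l$. For that interval,
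$$(Ml)^{-1/8}|\langle\Pi v,\mathbf 1_J\rangle|\le\sum_{l'<l}(l'/l)^{1/8}\,(Ml')^{-1/8}|\langle v,\mathbf 1_{J_{l'}}\rangle|.$$
Square, sum over $l$, and apply Young's convolution inequality with the summable kernel $(2^{-i/8})_{i\ge1}$.

(iii) Since $r_j\ge1$, we have $\|G\|_{\rm op}^2\le4$. The vector $\sum_{|J|=l}c_J\mathbf 1_J$ is piecewise constant, so its image under $G$ has squared Euclidean norm at most $4\sum c_J^2$. Length $l$ therefore contributes at most $4(Ml)^{-1/4}$, which is summable. ∎

**The interaction.** Take $D=1/2$; the general case follows by scaling. The objective is
$$F(x)=\frac L{4c_0\sqrt M}\,f(2M^{1/4}x),$$
where the absolute constant $c_0$ is fixed below. We run the wrapper and choose the groups as it proceeds.

One coordinate is the *frontier*, initially coordinate 1. Let $\Pi_t$ set to zero the frontier of round $t$ and all later coordinates. The rounds are divided into *epochs*, and the coordinates that serve as frontier during one epoch form a group.

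Some epochs end by adding a matrix $\Gamma\succeq0$, supported on their own group, which we call an *amplifier*. During an epoch, let $K'$ be the sum of $K_0$ and the amplifiers of earlier epochs. For an epoch that begins in round $t_0+1$, set
$$B^2=\sum_{s\le t_0}\|\ell_s\|_{K'}^2,\qquad\psi(v)=\sqrt{B^2+\|v\|_{K'}^2},\qquad\tilde S_t=\sum_{s=t_0+1}^t\Pi_s\ell_s.$$
The base optimizer outputs $z_{t_0+1}=0$, and $z_t=-\Pi_t\nabla\psi(\tilde S_{t-1})$ in later rounds of the epoch.

After receiving $\ell_t$, let $n=t-t_0$ and let $j$ be the frontier. Let $h_j$ be the sum of the $j$-th entries of the losses received while $j$ has been the frontier. Apply the first of the following rules whose condition holds, if any:

1. If $\sum_{s=t_0+1}^t\|\ell_s\|_{K'}^2\ge B^2$, end the epoch.
2. If $h_j^2\ge B^2/(\Lambda k_j)$ and $k_j\ge8\Lambda\sqrt n$, add the amplifier of Lemma 6 and end the epoch.
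3. If $h_j^2\ge B^2/(\Lambda k_j)$, advance the frontier by one within the epoch.

Each new epoch also advances the frontier by one. We stop on receiving $\ell_T$ and put each unused coordinate in its own group.

All queries in round $t$ are supported before the frontier. All gradients, and hence $\ell_t$, are therefore supported up to the frontier. The oracle answers and the entries of $K'$ used so far depend only on ranks already assigned, so the interaction is well defined.

An epoch with $n$ rounds and $m$ coordinates has $m-1<8\Lambda\sqrt n$, because all its coordinates except the last were left by rule 3. Its ranks sum to at most $m^2\le81\Lambda^2n$. Hence $p_T\le82\Lambda^2T\le M$.

**Lemma 6.** *Suppose that rule 2 applies after $n$ rounds of an epoch with $m$ coordinates. There is $\Gamma\succeq0$, supported on the coordinates of this group with rank greater than $m/2$, such that*
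$$\sum_{s=t_0+1}^{t_0+n}\|\ell_s\|_\Gamma^2=B^2,\qquad\max_{t_0<t\le t_0+n}\Big\|\sum_{s=t_0+1}^t\ell_s\Big\|_\Gamma\le B,\qquad\|\Gamma\|_{\rm op}\lesssim\frac m\Lambda.$$

*Proof.* Restrict the losses of the epoch to these $q=\lceil m/2\rceil$ coordinates, and stack them as the rows of $R\in\mathbb R^{n\times q}$. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $R^\top R$. Rule 1 does not apply and $K'\succeq I$, so $B>0$ and $\lambda_1\le B^2$.

Suppose that coordinate $j$ was the frontier for $\tau_j$ rounds. The normalized indicators of these sets of rounds are the orthonormal rows of a matrix $O\in\mathbb R^{q\times n}$. The matrix $OR$ is triangular with diagonal entries $h_j/\sqrt{\tau_j}$. Since $h_j^2\ge B^2/(\Lambda m)$ and $\sum\tau_j\le n$, the AM–GM inequality gives
$$\prod_i\lambda_i\ge\det(OR)^2\ge\Big(\frac{B^2q}{\Lambda mn}\Big)^q\ge\Big(\frac{B^2}{2\Lambda n}\Big)^q.$$

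Let $i_0=\lfloor2\sqrt n\rfloor$. Since $m\ge8\Lambda\sqrt n$, we have $q-i_0\ge q/2\ge\Lambda i_0$. Bound the first $i_0$ eigenvalues by $B^2$, and apply AM–GM to the others:
$$\sum_{i>i_0}\lambda_i\ge(q-i_0)B^2(2\Lambda n)^{-q/(q-i_0)}\ge\frac m4B^2(2\Lambda n)^{-1-1/\Lambda}\gtrsim\frac{\Lambda B^2}m.$$
The last step uses $2\Lambda n\le e^{2\Lambda}$ and $n\le m^2/(64\Lambda^2)$.

Apply Lemma 4 to the rows of $R$, and set $\Gamma=B^2P/\operatorname{tr}(RPR^\top)$, extended by zeros. All three claims follow. ∎

Let $K$ be the sum of $K_0$ and all amplifiers. The norm in Theorem 4 is $\|x\|=\|x\|_{K^{-1}}$, with dual norm $\|\cdot\|_K$.

**Smoothness and the minimizer.** Suppose that coordinate $j$ lies in the support of an amplifier whose group has size $m$. Then $r_j\ge r_{j-1}\ge m/(2\Lambda)$. The amplifiers have disjoint supports, so their sum is dominated by a diagonal matrix $\Delta$ with $\Delta_{jj}\lesssim\min\{r_{j-1},r_j\}$, where $r_0=1$. This gives $\|G\Delta G^\top\|_{\rm op}\lesssim1$.

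With Lemma 5(iii), we get $\|GKG^\top\|_{\rm op}\le c_0$ for an absolute constant $c_0$. With this choice of $c_0$, the function $F$ is $L$-smooth. Moreover, $K\succeq M^{-1/2}\mathbf 1\mathbf 1^\top$ gives $\|\mathbf 1\|\le M^{1/4}$. The minimizer $x_*=\mathbf 1/(2M^{1/4})$ therefore has norm at most $D$.

**Bounded iterates.** The map $\Pi_t$ does not change the coordinates of earlier groups. By Lemma 5(ii), every $v$ satisfies
$$|\langle v,z_t\rangle|\le\|\Pi_tv\|_{K'}\lesssim\|v\|_K.$$
Hence $\|z_t\|\lesssim1$.

**Regret.** Each loss vanishes on all later groups, so $B^2=V_{t_0}$ in the final norm. Every completed epoch at least doubles $V$, by rule 1 or by Lemma 6.

Fix a round $t$. We bound three contributions from the epoch containing it.

*The coordinates before the frontier.* If $B>0$, then $\psi$ is $1$-Lipschitz and $1/B$-smooth in $\|\cdot\|_{K'}$. Thus
$$\langle\ell_s,z_s\rangle+\psi(\tilde S_s)-\psi(\tilde S_{s-1})\le\min\Big\{\frac{\|\Pi_s\ell_s\|_{K'}^2}{2B},\;2\|\Pi_s\ell_s\|_{K'}\Big\}.$$
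Use the first bound for $s<t$, where rule 1 has not applied, and the second for $s=t$. Since $\|\Pi_s\ell_s\|_{K'}\lesssim\|\ell_s\|_{K'}$, summing gives
$$\sum_{s=t_0+1}^t\langle\ell_s,z_s\rangle+\|\tilde S_t\|_{K'}\lesssim B+\|\ell_t\|_{K'}\lesssim\sqrt{V_t}.$$
If $B=0$, the epoch has one round and $z_t=0$, so the same bound holds.

*The frontier coordinates.* The vector $h=\sum_{s=t_0+1}^t\ell_s-\tilde S_t$ is supported on the current group, with entries $h_j$. Before its most recent increment, $|h_j|$ was at most $B/\sqrt{\Lambda k_j}$. These increments come from distinct rounds, and $\sum_{k\le T}1/k\le\Lambda$. Hence $\|h\|_2\le B+\sqrt{V_t}$, and Lemma 5(i) gives $\|h\|_{K'}=\|h\|_{K_0}\lesssim\sqrt{V_t}$.

*The amplifier.* By Lemma 6, passing from $K'$ to $K$ adds at most $B$ to the norm of $\sum_{s=t_0+1}^t\ell_s$.

Together, these bounds give
$$\sum_{s=t_0+1}^t\langle\ell_s,z_s\rangle+\Big\|\sum_{s=t_0+1}^t\ell_s\Big\|_K\lesssim\sqrt{V_t}.$$
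Add the corresponding bounds for all earlier epochs. Because $V$ doubles in each of them, their sum is also $\lesssim\sqrt{V_t}$. The triangle inequality now gives (2) along the trajectory with an absolute constant. Lemma 3 extends the trajectory to a base optimizer satisfying Assumption 2 with an absolute constant $C_0$. The wrapper is deterministic, so it repeats this trajectory when run on $F$ with that base optimizer.

**The final error.** The frontier in round $t$ is at most $t$. Every $z_t$, and hence $v=2M^{1/4}\hat x$, therefore has last coordinate zero. Applying Cauchy–Schwarz to $1=(1-v_1)+\sum_{j<T}(v_j-v_{j+1})$ gives
$$f(v)\ge\frac1{2\big(1+\sum_{j<T}r_j\big)}\gtrsim\frac1{\Lambda T}.$$
Since $F_*=0$ and $\sqrt M\lesssim\Lambda\sqrt T$, we conclude that
$$F(\hat x)-F_*\gtrsim\frac L{\Lambda^2T^{3/2}}.\qquad∎$$
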